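# Shrinking iterative methods of finite length for infinite families of monotone operators with a regular common zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking method chooses its iterates from a decreasing sequence of closed convex sets. We determine when the choices can be made so that $\sum_n\|x_{n+1}-x_n\|<\infty$. Let the Banach space be $q$-uniformly convex, where $q=\infty$ means that nothing is assumed. Suppose that the sets have a common point which can be approximated from prescribed $n$-dimensional subspaces with error $O(n^{-s})$. We construct a rule whose iterates have finite length if $s>1-1/q$, and finite $p$-variation if $1\le p\le q$ and $p(s+1/q)>1$. In uniformly convex and uniformly smooth spaces this gives a strongly convergent resolvent algorithm with summable residuals for countably many maximal monotone operators having a common zero with $s>1-1/q$. The threshold is exact in all 2-uniformly convex spaces, and in $\ell_q$ and $L_q$ with their standard subspaces. There it cannot be improved by any convergent deterministic method that inspects finitely many operators at each step. In $L_2(\mathbb T^D)$, a common zero in $H^t$ suffices for finite length exactly when $t>D/2$. No claim of computational efficiency is made for the rule.

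**Keywords:** Monotone operators; Shrinking iterative methods; Finite length; Uniformly convex Banach spaces; Nested convex body chasing; Variational inequalities

## 1 Introduction

Let $E$ be a real Banach space with closed unit ball $B_E$, dual $E^*$ and normalized duality mapping $J_E$. For $2\le q<\infty$, we call $E$ *$q$-uniformly convex* if there is $\kappa>0$ such that

$$\Big\|\frac{x+y}2\Big\|^q+\kappa\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2,\qquad x,y\in E.\tag{1.1}$$

By convention every Banach space is $\infty$-uniformly convex, and $1/\infty=0$. For $1<r<\infty$, the space $L_r$ is $\max\{2,r\}$-uniformly convex [1]. Every uniformly convex space satisfies (1.1) for some finite $q$ after an equivalent renorming [2].

For $1\le p<\infty$, the *$p$-variation* of a sequence is

$$\operatorname{Var}_p(x_n)=\sup_{n_0<n_1<\dots<n_m}\Big(\sum_{k=1}^m\|x_{n_k}-x_{n_{k-1}}\|^p\Big)^{1/p}.$$

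This is a seminorm, $\operatorname{Var}_1$ is the *length*, and a sequence of finite $p$-variation converges strongly.

Fix $d\ge1$ and subspaces $E_0\subset E_1\subset\cdots$ of $E$ with $1\le\dim E_j\le d2^j$, for instance Galerkin spaces. For $s>0$ put

$$\|x\|_s=\max\Big\{\|x\|,\ \sup_{j\ge0}2^{js}\operatorname{dist}(x,E_j)\Big\},\qquad \mathcal A^s=\{x\in E:\|x\|_s<\infty\}.$$

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method. It constructs closed convex sets $C_2\supset C_3\supset\cdots$ containing the solutions and takes the metric projection

$$x_{n+1}=P_{C_{n+1}}(x_1).\tag{1.2}$$

Kimura and Takahashi [4] developed the method in Banach spaces. In 2020, Wei, Chen, Zhang and Agarwal [5] treated two infinite families of maximal monotone operators and allowed a choice at each step, of the form

$$x_{n+1}\in\{v\in C_{n+1}:\|x_1-v\|^2\le\|x_1-P_{C_{n+1}}(x_1)\|^2+\delta_n\},\qquad\delta_n\to0.\tag{1.3}$$

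They proved strong convergence for all these choices and for several others made with generalized projections. This raises the question of which choice is best.

The natural measure is the total movement, because each step bounds the current residual. In a Hilbert space, (1.2) gives $\sum\|x_{n+1}-x_n\|^2<\infty$, but its length can be infinite even in the plane (Remark 3.8). Finite length is known for proximal methods under a Łojasiewicz inequality [6], and for self-contracted curves in finite dimensions [7].

The closest earlier results concern the problem of chasing convex bodies, posed by Friedman and Linial [8]. For decreasing sets in Euclidean $d$-space, Bubeck, Klartag, Lee, Li and Sellke [9] bounded the length by $O(\sqrt{d\log d})$ times the distance to the intersection. The optimal order in $\ell_r^d$ was recently determined in [10]; it is $d^{1-1/r}$ for $r\ge2$. For sets that need not decrease, the optimal ratio has order $d$ in every norm [11, 12]. All these bounds tend to infinity with $d$. They do not yield a finite length in infinite dimensions by Galerkin approximation, since each enlargement of the subspace may incur the whole bound again.

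Our purpose is to find the regularity of a solution that permits finite length in infinite dimensions. By a *selection rule* with starting point $x_1$ we mean a mapping $\mathcal R$ that assigns a point $x_n=\mathcal R(C_2,\dots,C_n)\in C_n$ to every finite decreasing sequence of non-empty closed convex sets. For $1\le p\le q$, Theorem 3.1 gives a rule with

$$\operatorname{Var}_p(x_n)\le c\,d^{1/p-1/q}\,\|x^*-x_1\|_s\quad\text{for all }x^*\in\bigcap_nC_n,\qquad\text{provided that }p\Big(s+\frac1q\Big)>1.$$

Theorem 3.4 turns it into an algorithm for common zeros. Theorem 3.6 shows that the condition is necessary in 2-uniformly convex spaces, and in $\ell_q$ and $L_q$ with their standard subspaces. Applications are given in Section 4.

Several ingredients come from elsewhere. Centroids of log-concave measures are used in [9], and weighted conditional entropies in [13]. The deduction of concentration from the Prékopa–Leindler inequality follows Maurey [14] and Bobkov and Ledoux [15]. Zonoids serve as central regions of a measure in [16], and the lower bound builds on the cube construction of [8]. Here we combine all the scales $E_j$ in one measure, prove that its zonoid is stable with an error much smaller than the change of entropy, and follow the zonoids by chaining.

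## 2 Preliminaries

For a probability measure $\nu$ we write $\nu(G)=\int G\,d\nu$. Relative entropy is denoted by $\operatorname{KL}$.

**Lemma 2.1** (Prékopa–Leindler, see [17]). *Let $0<\lambda<1$, and let $f,g,h\ge0$ be integrable on a finite-dimensional space. If $h((1-\lambda)u+\lambda v)\ge f(u)^{1-\lambda}g(v)^\lambda$ for all $u,v$, then $\int h\ge(\int f)^{1-\lambda}(\int g)^\lambda$.*

**Lemma 2.2** (see [18]). *Let $\nu$ and $\rho$ be probability measures on a finite product of Euclidean spaces.*

1. *$\operatorname{KL}(\nu|\rho)$ is the sum of the $\nu$-averaged relative entropies of the successive conditional laws.*
2. *$(\sqrt{\nu(U)}-\sqrt{\rho(U)})^2\le\operatorname{KL}(\nu|\rho)$ for every Borel set $U$.*
3. *If $\nu$ is $\rho$ conditioned on $U$, then $\operatorname{KL}(\nu|\rho)=\log(1/\rho(U))$.*

**Lemma 2.3** (Dvoretzky–Rogers [19]). *Every $n$-dimensional normed space has a Euclidean norm $|\cdot|\ge\|\cdot\|$, an orthonormal basis $e_1,\dots,e_n$ and norm-one functionals $f_1,\dots,f_n$ such that $f_i(e_k)=0$ for $k>i$ and $f_k(e_k)^2\ge(n-k+1)/n$.*

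**Lemma 2.4** (see [20]). *A maximal monotone operator $A:E\to2^{E^*}$ has a closed graph and a closed convex zero set. Subdifferentials of proper lower semicontinuous convex functions, in particular normal cones of non-empty closed convex sets, are maximal monotone. If $E$ is uniformly convex and uniformly smooth, then for $x\in E$ and $\lambda>0$ there is a unique $y$ with $J_E(x-y)\in\lambda Ay$.*

## 3 Iterative algorithms and their optimality

### 3.1 Iterative algorithms

**Theorem 3.1.** *Suppose that $E$ is $q$-uniformly convex, $2\le q\le\infty$. Let $s>0$ and let $p\in[1,q]$ be finite, with $p(s+1/q)>1$. For every $x_1\in E$ there is a selection rule such that every decreasing sequence of non-empty closed convex sets satisfies*

$$\operatorname{Var}_p(x_n)\le c\,d^{1/p-1/q}\,\sup_n\inf_{v\in C_n}\|v-x_1\|_s.\tag{3.1}$$

*The constant $c$ depends only on $p,q,\kappa$ and $s$.*

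*Proof.* We may assume $x_1=0$. All constants below depend only on $p,q,\kappa,s$, and an unnumbered $c$ may change from line to line. We proceed in ten steps.

**Step 1. The reference measure.**

Put $\beta=s+1/q$. Fix $\alpha$ with $1/\beta<\alpha<p$, taking $\alpha>1$ if $p>1$. Define

$$r_j=d^{1/q}2^{-js},\qquad\sigma_j=2^{-j\beta},\qquad w_j=\sigma_j^\alpha,\qquad\omega=2+2^{s+1}.$$

Let $\Omega_j=\{y\in E_j:\|y\|\le\omega r_j\}$ and $V_j(y)=(\|y\|/\sigma_j)^q$, with $V_j=0$ if $q=\infty$. Let $\gamma_j$ be the probability measure on $\Omega_j$ with Lebesgue density proportional to $e^{-V_j}$.

Until Step 10, fix an integer $M\ge0$. Put $\Omega=\Omega_0\times\dots\times\Omega_M$, $\gamma=\gamma_0\otimes\dots\otimes\gamma_M$ and $X(y)=y_0+\dots+y_M$. For every $M$, the values of $X$ lie in the compact convex set $\mathcal K=\sum_{j\ge0}\Omega_j\subset cd^{1/q}B_E$.

A *test function* is a function $\xi=f(X)+a$ with $f\in E^*$, $\|f\|\le1$ and $a\in\mathbb R$. All probability measures on $\Omega$ considered below have bounded density with respect to $\gamma$.

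**Step 2. Gibbs measures and a variational formula.**

For a continuous $F:\Omega\to\mathbb R$, put $F_{M+1}=F$ and

$$F_j(y_{<j})=w_j\log\int\exp\big(F_{j+1}(y_{<j},y_j)/w_j\big)\,d\gamma_j(y_j),\qquad\mathcal EF=F_0.$$

The *Gibbs measure* $\mu^F$ is the measure under which the law of $y_j$ given $y_{<j}$ is $\exp((F_{j+1}-F_j)/w_j)\gamma_j$. Its density is continuous and positive, and $\mu^0=\gamma$. For a Gibbs measure $\rho$ define

$$\mathcal H(\nu|\rho)=\sum_{j=0}^Mw_j\int\operatorname{KL}\big(\nu(dy_j|y_{<j})\,\big|\,\rho(dy_j|y_{<j})\big)\,d\nu.$$

This quantity is non-negative and vanishes only for $\nu=\rho$. Since $\mathcal H(\nu|\gamma)-\mathcal H(\nu|\mu^F)=\sum_j\nu(F_{j+1}-F_j)$, we have

$$\mathcal EF=\nu(F)-\mathcal H(\nu|\gamma)+\mathcal H(\nu|\mu^F).\tag{3.2}$$

Write $\mu=\mu^F$. Applying (3.2) to $F$ and to $F+G$, for continuous $G$, gives

$$\Lambda(G):=\mathcal E(F+G)-\mathcal EF=\max_\nu\{\nu(G)-\mathcal H(\nu|\mu)\},\tag{3.3}$$

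and the maximum is attained at $\mu^{F+G}$.

The same constructions apply to the levels $j,\dots,M$ when $y_{<j}$ is frozen. The Gibbs measure of this frozen system is the conditional law of $\mu^F$. Denote its divergence by $\mathcal H_j$, so that $\mathcal H_0=\mathcal H$. The weights decrease, so Lemma 2.2(1) gives $\mathcal H_j\le w_j\operatorname{KL}$ in the frozen system, and

$$\mathcal H(\nu|\rho)\ge w_j\operatorname{KL}(\nu_{<j}|\rho_{<j})+\int\mathcal H_j(\nu|\rho)\,d\nu.\tag{3.4}$$

Here $\nu_{<j}$ is the law of $y_{<j}$. Inequality (3.4) also holds for $j=M+1$, with $\mathcal H_{M+1}=0$.

**Step 3. A Prékopa–Leindler inequality for $\mathcal E$.**

Fix $0<\lambda<1$ and put $R_j(u,v)=(1-\lambda)V_j(u)+\lambda V_j(v)-V_j((1-\lambda)u+\lambda v)\ge0$. Suppose that continuous functions $F,G,H$ satisfy

$$H((1-\lambda)y+\lambda y')\ge(1-\lambda)F(y)+\lambda G(y')-\sum_jw_jR_j(y_j,y_j')\qquad(y,y'\in\Omega).$$

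Then

$$\mathcal EH\ge(1-\lambda)\mathcal EF+\lambda\mathcal EG.\tag{3.5}$$

Indeed, assume that $H_{j+1},F_{j+1},G_{j+1}$ satisfy the hypothesis with the sum restricted to indices at most $j$. Fix $y_{<j}$ and $y'_{<j}$. Apply Lemma 2.1 in the variable $y_j$ to $\exp(H_{j+1}/w_j-V_j)1_{\Omega_j}$ and its analogues for $F$ and $G$. The term $R_j$ cancels, and we obtain the hypothesis for $H_j,F_j,G_j$ with indices less than $j$. Backward induction proves (3.5), and it does so in every frozen system as well.

**Step 4. Concentration at each scale.**

*There is $c_0\ge1$ with the following property. Let $F$ be continuous and concave, and let $\mu$ be its Gibbs measure in the system with $y_{<j}$ frozen. Then every test function $\xi$ satisfies*

$$|\nu(\xi)-\mu(\xi)|\le c_0\sigma_j\big(1+\mathcal H_j(\nu|\mu)/w_j\big)^{1/q},\tag{3.6}$$

$$\mu\big(|\xi-\mu(\xi)|>2c_0K\sigma_j\big)\le2e^{-K}\qquad(K\ge1).\tag{3.7}$$

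If $q=\infty$, the oscillation of $\xi$ is at most $2\omega\sum_{i\ge j}r_i\le c\sigma_j$, which gives (3.6).

Let $q<\infty$, $q'=q/(q-1)$ and $t>0$. For $\lambda=1/2$, (1.1) gives $R_i(u,v)\ge\kappa(\|u-v\|/\sigma_i)^q$. Put

$$a_t=\sum_{i\ge j}\sup_{u\ge0}\Big\{\frac{tu}2-\kappa w_i\Big(\frac u{\sigma_i}\Big)^q\Big\}\le c\,t^{q'}\sum_{i\ge j}\sigma_i^{q'(1-\alpha/q)}\le c\,w_j\Big(\frac{t\sigma_j}{w_j}\Big)^{q'}.$$

The last inequality uses $\alpha<q$. As $F$ is concave, Step 3 applies to $F+t\xi$ and $F-t\xi$ with $H=F+a_t$. Thus $\Lambda(t\xi)+\Lambda(-t\xi)\le2a_t$, and (3.3) yields

$$t(\nu(\xi)-\mu(\xi))\le\mathcal H_j(\nu|\mu)+2a_t.$$

Taking $t=(w_j/\sigma_j)(1+\mathcal H_j(\nu|\mu)/w_j)^{1/q'}$, and also replacing $\xi$ by $-\xi$, we get (3.6).

Finally, suppose that the event $\{\xi-\mu(\xi)>2c_0K\sigma_j\}$ has probability $P>0$. Apply (3.6) to $\mu$ conditioned on this event. We find $2K\le1+\log(1/P)$, so $P\le e^{-K}$. The lower tail is treated in the same way.

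**Step 5. Comparison of tails.**

*Let $\mu,\mu'$ be Gibbs measures of continuous concave functions, with $\mathcal H(\mu'|\mu)\le h$. Put $c_1=6c_0$ and $c_2=6\cdot2^{\alpha\beta}$. For every test function $\xi$ and all $a\in\mathbb R$, $\sigma,\delta\in(0,1]$ and $K\ge1$,*

$$\mu'(\xi>a+c_1K\sigma)\le(1+\delta)\mu(\xi>a)+\frac{c_2h}{\delta\sigma^\alpha}+6e^{-K}.\tag{3.8}$$

*The same inequality holds with $\mu$ and $\mu'$ interchanged.*

Let $j$ be the least index in $\{0,\dots,M\}$ with $\sigma_j\le\sigma$, and let $j=M+1$ if there is none. Then $w_j\ge2^{-\alpha\beta}\sigma^\alpha$. Put $\tau=h/w_j$. By (3.4) and Lemma 2.2(2), every event $U$ determined by $y_{<j}$ satisfies

$$\mu'(U)\le(1+\delta)\mu(U)+2\tau/\delta,\qquad\mu(U)\le(1+\delta)\mu'(U)+2\tau/\delta.$$

Let $N=\{\mathcal H_j(\mu'|\mu)>w_j\}$. By (3.4), $\mu'(N)\le\tau$. Lemma 2.2(2) then gives $\mu(N)\le4\tau$.

Let $g$ and $g'$ be the conditional means of $\xi$ given $y_{<j}$ under $\mu$ and $\mu'$. Outside $N$, (3.6) gives $|g-g'|\le2c_0\sigma$. Put $U=\{g>a+2c_0K\sigma\}$. By (3.7),

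$$\mu'(\xi>a+6c_0K\sigma)\le2e^{-K}+\mu'(N)+\mu'(U),\qquad\mu(U)\le\mu(\xi>a)+2e^{-K}.$$

These inequalities are trivial if $j=M+1$, since then $g=g'=\xi$. Combining them gives (3.8). The reverse inequality follows by interchanging the two measures in the last display and using $g'$ to define $U$.

**Step 6. A small mean deviation forces light tails.**

*Let $\mu=\mu^F$ with $F$ continuous and concave. Let $\xi$ be a test function with $\mu(\xi)=0$ and $\mu(|\xi|)\le\ell$, where $0<\ell\le1$. Then*

$$\mu(|\xi|>t)\le6\exp\Big(-\frac t{c_3\ell^{1-\alpha}}\Big)\qquad(t\ge0).\tag{3.9}$$

Put

$$b=4(24+5c_1)\ell,\qquad\eta=\frac{\ell^\alpha}{12c_2b},\qquad G=\eta\min\{\xi,b\}.$$

We first show that $\Lambda(G)\le\eta b/2$. We may suppose that $\Lambda(G)>0$. The function $F+G$ is concave, and by (3.3) the measure $\mu'=\mu^{F+G}$ satisfies $\mathcal H(\mu'|\mu)\le\mu'(G)\le\eta b$. Apply (3.8) with $a=24\ell$, $\sigma=\ell$, $\delta=1$ and $K=5$. Each term on the right is at most $1/12$, so $\mu'(\xi>b/4)\le1/4$. Hence $\Lambda(G)\le\mu'(G)\le\eta b/2$.

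Now let $t>b$ and suppose that $P=\mu(\xi>t)>0$. Put $\lambda=b/t$, $G^0=\eta\min\{\xi,0\}$ and $G^1=\eta\min\{\xi,t\}$. Then

$$G((1-\lambda)y+\lambda y')\ge(1-\lambda)G^0(y)+\lambda G^1(y').$$

By the concavity of $F$ and Step 3, $\Lambda(G)\ge(1-\lambda)\Lambda(G^0)+\lambda\Lambda(G^1)$.

In (3.3), test $G^0$ with $\mu$, and test $G^1$ with $\mu$ conditioned on $\{\xi>t\}$. This gives $\Lambda(G^0)\ge-\eta\ell$ and $\Lambda(G^1)\ge\eta t-\log(1/P)$. Therefore

$$\frac{\eta b}2\ge-\eta\ell+\eta b-\frac bt\log\frac1P.$$

Since $b\ge4\ell$, it follows that $P\le e^{-\eta t/4}$. For $t\le b$ we have $\eta t\le1$, so $\mu(\xi>t)\le3e^{-\eta t/4}$ holds for all $t\ge0$. The same bound holds for $-\xi$. As $\eta$ is a constant multiple of $\ell^{\alpha-1}$, (3.9) follows.

**Step 7. Stability of the zonoids.**

For $\rho\ge0$ define

$$Z_\rho(\mu)=\big\{\mu(X)+\rho\,\mu\big(g\,(X-\mu(X))\big):\ g:\Omega\to[-1,1]\text{ Borel}\big\}.$$

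This is a compact convex subset of $E_M$ which increases with $\rho$. Its support function at $f\in E^*$ is $\mu(f(X))+\rho\,\mu(|f(X)-\mu(f(X))|)$.

*There are constants $\vartheta>0$, $h_0\in(0,1/e]$ and $c_4$ with the following property. If $\mu,\mu'$ are Gibbs measures of continuous concave functions, $0<h\le h_0$ and $\mathcal H(\mu'|\mu)\le h$, then*

$$Z_\rho(\mu)\subset Z_{\rho+c_4h^\vartheta}(\mu')+c_4h^{1/p+\vartheta}B_E\qquad(0\le\rho\le1).\tag{3.10}$$

Take $\vartheta=(1-\alpha)^2/10$ if $p=1$, and $\vartheta=(1/\alpha-1/p)/(3+\alpha)$ if $p>1$. Put $\delta=h^\vartheta$ and $K=2\log(1/h)$. Let $\xi$ be a test function with $\mu(\xi)=0$, and write

$$m'=\mu'(\xi),\qquad\ell=\mu(|\xi|),\qquad\ell'=\mu'(|\xi-m'|),\qquad W=\max\{|m'|,\ell,\ell'\}.$$

Let $0<\varepsilon\le L\le c_1K$. For $u\in[\varepsilon,L]$, apply (3.8) with $a=u$ and $\sigma=\delta u/(c_1K)$:

$$\mu'(\xi>(1+\delta)u)\le(1+\delta)\mu(\xi>u)+c\,hK^\alpha\delta^{-1-\alpha}u^{-\alpha}+6h^2.$$

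Integrate this inequality, and the one with the measures interchanged, over $[\varepsilon,L]$. Bound the probabilities by $1$ on $[0,\varepsilon]$. Since $\mu(\xi_+),\mu'(\xi_+)\le2W$, we obtain

$$|\mu(\xi_+)-\mu'(\xi_+)|\le c\Big(\delta W+\varepsilon+hK^\alpha\delta^{-1-\alpha}\int_\varepsilon^Lu^{-\alpha}du+h^2K+\varrho\Big),\tag{3.11}$$

where $\varrho=\mu((|\xi|-L)_+)+\mu'((|\xi|-L)_+)$.

Step 4 with $j=0$ shows that $|m'|\le2c_0$, and that the choice $L=4c_0K$ gives $\varrho\le ch^2$. Every fixed power of $K$ is at most $c/\delta$. We distinguish three cases, taking $h_0$ small.

(a) Suppose $p>1$, so that $\alpha>1$. Take $\varepsilon=h^{1/\alpha}$ and $L=4c_0K$. The third term in (3.11) is at most $ch^{1/\alpha}\delta^{-2-\alpha}=ch^{1/p+\vartheta}$.

(b) Suppose $p=1$ and $W\ge h^{1/2}$. Take $\varepsilon=h^2$ and $L=4c_0K$. The third term is at most $chK\delta^{-2}\le ch^{1-3\vartheta}\le c\delta W$.

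(c) Suppose $p=1$ and $W<h^{1/2}$. Take $\varepsilon=h^2$ and $L=h^{1/2}+c_3Kh^{(1-\alpha)/2}$. Apply Step 6 to $(\mu,\xi)$ and to $(\mu',\xi-m')$, with $h^{1/2}$ as the bound for the mean deviation. It gives $\varrho\le ch^2$. The integral in (3.11) is at most $cK^{1-\alpha}h^{5\vartheta}$, so the third term is at most $cKh^{1+3\vartheta}\le ch^{1+\vartheta}$.

In each case the right side of (3.11) is at most $c(\delta W+h^{1/p+\vartheta})$. The same estimate holds for $\xi_-$. Consequently

$$\Delta:=|m'|+|\ell-\ell'|\le c(\delta W+h^{1/p+\vartheta}).$$

Since $W\le\ell'+\Delta$, decreasing $h_0$ gives $\Delta\le c_4(\delta\ell'+h^{1/p+\vartheta})$. Hence

$$\rho\ell\le m'+\rho\ell'+\Delta\le m'+(\rho+c_4\delta)\ell'+c_4h^{1/p+\vartheta}.$$

This is the inequality between the support functions of the two sides of (3.10) at any norm-one functional. The Hahn–Banach theorem now gives (3.10).

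**Step 8. A bounded monotone potential.**

Call a closed convex set $C$ *admissible* if it contains a point $x^*$ with $\|x^*\|_s\le d^{1/q}$. Put

$$F^C=-\operatorname{dist}(X,C)/r_M,\qquad\mu_C=\mu^{F^C},\qquad\Psi(C)=-\mathcal EF^C.$$

The function $F^C$ is continuous and concave. If $C'\subset C$, then $F^{C'}\le F^C$, and (3.3) gives

$$\mathcal H(\mu_{C'}|\mu_C)\le\Psi(C')-\Psi(C).\tag{3.12}$$

We claim that there is $T=cd$, independent of $M$, such that

$$0\le\Psi(C)\le T,\qquad\mu_C(\operatorname{dist}(X,C))\le Tr_M\tag{3.13}$$

for every admissible $C$.

Choose $v_j\in E_j$ with $\|x^*-v_j\|\le r_j$. Let $S_j$ be independent and uniformly distributed on the balls of $E_j$ with centre $v_j$ and radius $r_j$, and put $S_{-1}=0$. The increments $y_j=S_j-S_{j-1}$ lie in $\Omega_j$. Let $\nu$ be their joint law.

Given $y_{<j}$, the variable $y_j$ is uniform on a ball of radius $r_j$. On $\Omega_j$ we have $V_j\le cd2^j$. Thus the conditional density of $y_j$ with respect to $\gamma_j$ is at most $\omega^{d2^j}\exp(cd2^j)$. Since $\alpha\beta>1$,

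$$\mathcal H(\nu|\gamma)\le cd\sum_j2^{j(1-\alpha\beta)}\le cd.$$

Also $\|X-x^*\|\le2r_M$ almost surely under $\nu$. So (3.2) gives $\Psi(C)\le cd+2$. Taking $\nu=\mu_C$ in (3.2) gives the other assertions of (3.13).

Each point of $Z_{1/2}(\mu_C)$ has the form $\mu_C(\phi X)$, where $\phi=1+(g-\mu_C(g))/2$ takes values in $[0,2]$ and has mean $1$. By convexity of the distance function,

$$z\in Z_{1/2}(\mu_C)\quad\Longrightarrow\quad z\in\mathcal K\ \text{ and }\ \operatorname{dist}(z,C)\le2Tr_M.\tag{3.14}$$

**Step 9. Following the zonoids.**

Let $C_2\supset C_3\supset\cdots$ be admissible. Write $\mu_n=\mu_{C_n}$ and $\tau_n=\Psi(C_n)$. The numbers $\tau_n$ are non-decreasing and lie in $[0,T]$. Put

$$h_k=2^{-k}h_0,\qquad\rho_0=0,\qquad\rho_{k+1}=\rho_k+c_4h_k^\vartheta,$$

and decrease $h_0$ so that all $\rho_k\le1/2$. Define

$$\pi_k(n)=\min\{i\le n:\lfloor\tau_i/h_k\rfloor=\lfloor\tau_n/h_k\rfloor\}.$$

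Then $\pi_k(n)\le\pi_{k+1}(n)\le n$ and $\pi_k(\pi_{k+1}(n))=\pi_k(n)$. Moreover, $\tau_{\pi_{k+1}(n)}-\tau_{\pi_k(n)}<h_k$.

Let $z_0(n)=\mu_{\pi_0(n)}(X)$. Let $z_{k+1}(n)$ be a point of $Z_{\rho_{k+1}}(\mu_{\pi_{k+1}(n)})$ nearest to $z_k(n)$, with a fixed way of breaking ties. By (3.10) and (3.12),

$$\|z_{k+1}(n)-z_k(n)\|\le c_4h_k^{1/p+\vartheta}.$$

Therefore $x_n^M=\lim_kz_k(n)$ exists, and it depends only on $C_2,\dots,C_n$. For large $k$ we have $\tau_{\pi_k(n)}=\tau_n$, and then $\mu_{\pi_k(n)}=\mu_n$ by (3.12). Hence $x_n^M\in Z_{1/2}(\mu_n)$.

As a function of $n$, the difference $z_{k+1}(n)-z_k(n)$ depends only on $\pi_{k+1}(n)$. It therefore changes at most $T/h_{k+1}$ times, so

$$\operatorname{Var}_p(z_{k+1}-z_k)\le2c_4h_k^{1/p+\vartheta}(T/h_{k+1})^{1/p}\le c\,d^{1/p}h_k^\vartheta.$$

To estimate $z_0$, suppose that $\lfloor\tau_{n'}/h_0\rfloor-\lfloor\tau_n/h_0\rfloor=i\ge1$. By (3.6) with $j=0$, (3.12) and $p\le q$,

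$$\|z_0(n')-z_0(n)\|^p\le c_0^p(1+2i)^{p/q}\le ci.$$

Thus $\operatorname{Var}_p(z_0)\le cd^{1/p}$. Summing over $k$ gives

$$\operatorname{Var}_p\big((x_n^M)_{n\ge2}\big)\le cd^{1/p},\tag{3.15}$$

uniformly in $M$.

**Step 10. Exact membership and an unknown norm of the solution.**

Fix a free ultrafilter on the positive integers, and let $x_n$ be the limit of $x_n^M$ along it. The limit exists because $\mathcal K$ is compact, and it depends only on $C_2,\dots,C_n$. Since $r_M\to0$, (3.14) gives $x_n\in C_n$. The bound (3.15) passes to the limit.

After rescaling, we have for each $R>0$ a rule for sets meeting $\{\|v\|_s\le R\}$. Its points have norm at most $cR$, and its $p$-variation is at most $cRd^{1/p-1/q}$.

For general sets put $D_n=\inf_{v\in C_n}\|v\|_s$, a non-decreasing sequence. If $D_n=0$, then $0\in C_n$ and we choose $x_n=0$. If $D_n=\infty$, choose any point of $C_n$. On the interval of indices where $2^{i-1}\le D_n<2^i$, with $i\in\mathbb Z$, restart and use the rule for $R=2^i$.

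The iterates in this interval, extended by zero to all other indices, have $p$-variation at most $c2^id^{1/p-1/q}$. Summing over those $i$ with $2^{i-1}\le\sup_nD_n$ proves (3.1). □

The exponent $s$ need not be known in advance.

**Corollary 3.2.** *Let $E$ be $q$-uniformly convex. There is a single selection rule which has finite length whenever $\bigcap_nC_n$ meets $x_1+\mathcal A^s$ for some $s>1-1/q$.*

*Proof.* Put $s_k=1-1/q+1/k$ and $B_k=\{v:\|v-x_1\|_{s_k}\le k\}$. These sets increase with $k$, and one of them meets $\bigcap_nC_n$. Let $k_n$ be the least $k$ with $C_n\cap B_k\ne\emptyset$. Use the rule of Theorem 3.1 for $p=1$ and $s=s_{k_n}$, restarting whenever $k_n$ changes. If no such $k$ exists, choose any point of $C_n$. Under the hypothesis, $k_n$ is non-decreasing and bounded, so (3.1) applies after the last restart. □

**Corollary 3.3.** *Let $E$ be $q$-uniformly convex with $\dim E=d$, and let $p\in[1,q]$ be finite. There is a selection rule with*

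$$\operatorname{Var}_p(x_n)\le c(p,q,\kappa)\,d^{1/p-1/q}\operatorname{dist}\Big(x_1,\bigcap_nC_n\Big).$$

*Proof.* Take $E_j=E$ and $s=2$ in Theorem 3.1. Then $\|\cdot\|_s=\|\cdot\|$. □

For $p=1$ and $E=\ell_r^d$, this estimate is covered by [10]. Corollary 3.3 shows that it is the one-space case of Theorem 3.1, and that it holds without logarithmic factors for every $q$-uniformly convex norm.

We now turn to operators. Two countable families, as in [5], can be merged into one.

**Theorem 3.4.** *Suppose that $E$ is uniformly convex, uniformly smooth and $q$-uniformly convex. Let $A_i:E\to2^{E^*}$, $i\in\mathbb N$, be maximal monotone, and put $S=\bigcap_iA_i^{-1}0$. Let $I_n\subset\mathbb N$ be non-empty sets such that each $i$ belongs to infinitely many of them. Let $\lambda_{n,i}>0$, with $\inf_n\lambda_{n,i}>0$ for each $i$. With $p$, $s$ and $\mathcal R$ as in Theorem 3.1, define*

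$$\begin{cases}x_1\in E,\qquad C_1=E,\\ J_E(x_n-y_{n,i})\in\lambda_{n,i}A_iy_{n,i},\quad i\in I_n,\\ C_{n+1}=\{v\in C_n:\langle y_{n,i}-v,J_E(x_n-y_{n,i})\rangle\ge0\text{ for all }i\in I_n\},\\ x_{n+1}=\mathcal R(C_2,\dots,C_{n+1}).\end{cases}\tag{3.16}$$

*If some $x^*\in S$ satisfies $x^*-x_1\in\mathcal A^s$, then $x_n$ converges strongly to a point of $S$, and*

$$\Big(\sum_{n=1}^\infty\sup_{i\in I_n}\|x_n-y_{n,i}\|^p\Big)^{1/p}\le\operatorname{Var}_p(x_n)\le c\,d^{1/p-1/q}\|x^*-x_1\|_s.\tag{3.17}$$

*Proof.* The points $y_{n,i}$ exist by Lemma 2.4. Monotonicity gives $S\subset C_n$ for all $n$, so the algorithm is well defined. Theorem 3.1 gives the second inequality in (3.17), and hence $x_n$ converges to some $\bar x$.

Since $x_{n+1}\in C_{n+1}$, for $i\in I_n$ we have

$$\|x_n-y_{n,i}\|^2\le\langle x_n-x_{n+1},J_E(x_n-y_{n,i})\rangle\le\|x_n-x_{n+1}\|\,\|x_n-y_{n,i}\|.$$

This proves the first inequality.

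Fix $i$. Along the indices $n$ with $i\in I_n$, we have $y_{n,i}\to\bar x$ and $\lambda_{n,i}^{-1}J_E(x_n-y_{n,i})\to0$. The graph of $A_i$ is closed, so $0\in A_i\bar x$. □

**Remark 3.5.** For $s>1-1/q$ we may take $p=1$, so the residuals in (3.17) are summable. In particular, the least of the first $n$ residuals is $o(1/n)$. No Lipschitz condition, error bound or relation between the operators is used, apart from the existence of one regular common zero. Unlike the limit in [5], the point $\bar x$ need not be the common zero nearest to $x_1$.

### 3.2 Optimality and examples

A *sequential method* assigns a sequence $(x_n)$ to each countable family $(A_i)$ of maximal monotone operators, subject to one condition. For every family and every $n$, there is $m$ such that $x_1,\dots,x_n$ remain the same when the operators $A_i$, $i>m$, are changed. The method may use complete information about the operators it inspects, and it need not use shrinking sets. Algorithm (3.16) with finite sets $I_n$ is of this kind.

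We call a method *convergent on $\mathcal A^s$* if its iterates converge weakly to a common zero whenever the family has a common zero in $\mathcal A^s$.

**Theorem 3.6.** *Let $s>0$ and $\dim E_j=2^j$. Suppose that one of the following holds.*

*(a) $q=2$, and $E$ and its subspaces $E_j$ are arbitrary.*

*(b) $2\le q\le\infty$, and either $E=\ell_q$ with $E_j$ spanned by the first $2^j$ unit vectors, or $E=L_q[0,1]$ with $E_j$ the step functions on the dyadic intervals of length $2^{-j}$.*

*If $p\ge1$ and $p(s+1/q)\le1$, then every sequential method convergent on $\mathcal A^s$ has $\operatorname{Var}_p(x_n)=\infty$ for some family with a common zero in $\mathcal A^s$. The family may be taken to consist of zero operators and normal cones of closed hyperplanes.*

*Proof.* We use two steps.

**Step 1. A triangular system.** There are vectors $e_k$ and norm-one functionals $f_k$ with $f_k(e_k)\ge1/2$ and $f_i(e_k)=0$ for $k>i$, such that for each $j\ge0$,

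$$e_k\in E_{j+2}\quad(2^j\le k<2^{j+1}),\qquad\Big\|\sum_{2^j\le k<2^{j+1}}a_ke_k\Big\|\le2^{j/q}\max_k|a_k|.\tag{3.18}$$

In case (b), take the unit vectors or the normalized non-constant Haar functions, with their biorthogonal functionals.

In case (a), suppose that $f_i$ has been chosen for $i<2^j$. The space $E_{j+2}\cap\bigcap_{i<2^j}\ker f_i$ has dimension at least $3\cdot2^j$. Take the first $2^j$ vectors and functionals given by Lemma 2.3 in this space. Change signs if necessary, and extend the functionals by the Hahn–Banach theorem.

**Step 2. The family.** Put $t_k=2^{-j(s+1/q)}$ for $2^j\le k<2^{j+1}$. Then $\sum_kt_k^p=\infty$. By (3.18), every series $\sum_k\pm t_ke_k$ converges to a point of $\mathcal A^s$.

We construct points $u_k$, indices $n_k$ and increasing finite lists $\mathcal L_k$ of operators. Every family beginning with $\mathcal L_k$ will produce the same iterates $x_1,\dots,x_{n_k}$. Start with $u_0=0$, $n_0=1$, and a list $\mathcal L_0$ of zero operators long enough to determine $x_1$.

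At stage $k$, choose the sign in $u_k=u_{k-1}\pm t_ke_k$ so that

$$|f_k(u_k)-f_k(x_{n_{k-1}})|\ge t_k/2.$$

Append to $\mathcal L_{k-1}$ the normal cone of $H_k=\{v:f_k(v)=f_k(u_k)\}$, followed by infinitely many zero operators. By triangularity, $u_k\in\mathcal A^s$ is a common zero of this family. The method therefore produces an index $n_k>n_{k-1}$ with $|f_k(x_{n_k})-f_k(u_k)|\le t_k/4$. Let $\mathcal L_k$ be an initial segment that includes the new normal cone and determines $x_1,\dots,x_{n_k}$.

The union of these lists has the common zero $\lim_ku_k\in\mathcal A^s$. Its iterates satisfy $\|x_{n_k}-x_{n_{k-1}}\|\ge t_k/4$ for every $k$, so their $p$-variation is infinite. □

**Corollary 3.7.** *Assume case (a) of Theorem 3.6 with $E$ 2-uniformly convex, or assume case (b). Let $x_1=0$, $s>0$, and let $p\in[1,q]$ be finite. The following are equivalent.*

1. *$p(s+1/q)>1$.*
2. *Some selection rule has finite $p$-variation whenever $\bigcap_nC_n$ meets $\mathcal A^s$.*
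3. *Some sequential method converges strongly to a common zero, with finite $p$-variation, whenever there is a common zero in $\mathcal A^s$.*

*Proof.* Theorem 3.1 gives (1)⇒(2). For (2)⇒(3), apply the rule to $C_{n+1}=\bigcap_{i\le n}A_i^{-1}0$, choosing $0$ if this set is empty. Theorem 3.6 gives (3)⇒(1). □

**Remark 3.8.** For general decreasing sets, the metric projection cannot replace the rule of Theorem 3.1, even in the Euclidean plane. Put

$$u_n=\Big(5-2\sum_{k\ge n}k^{-2},\ \frac{(-1)^n}n\Big),\qquad C_n=\overline{\operatorname{conv}}\{u_m:m\ge n\}.$$

The first coordinate of $u_n$ exceeds $1$. Hence $\langle u_m-u_n,u_n\rangle\ge2n^{-2}-2n^{-2}=0$ for $m>n$, and $P_{C_n}(0)=u_n$. These points are permitted by (1.3) with $x_1=0$, but $\sum_n\|u_{n+1}-u_n\|=\infty$.

**Remark 3.9.** The rule is defined through finite-dimensional integrals and a compactness argument. We have not bounded its arithmetic cost. We also leave open finer conditions at the threshold, such as whether a solution in the range of an arbitrary Hilbert–Schmidt operator suffices for finite length in a Hilbert space.

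## 4 Applications

In Sections 4.1 and 4.2, the space $E$ and the sets $I_n$ are as in Theorem 3.4. We take $s>1-1/q$, $p=1$ and $\lambda_{n,i}=1$.

### 4.1 Application to convex minimization problems

**Theorem 4.1.** *Let $g_i:E\to(-\infty,+\infty]$, $i\in\mathbb N$, be proper, convex and lower semicontinuous, with a common minimizer in $x_1+\mathcal A^s$. Run (3.16) with*

$$y_{n,i}=\operatorname*{argmin}_{z\in E}\Big\{g_i(z)+\frac12\|z-x_n\|^2\Big\}.$$

*Then $(x_n)$ has finite length and converges strongly to a common minimizer, and*

$$\sum_n\sup_{i\in I_n}\big(g_i(y_{n,i})-\min g_i\big)<\infty.$$

*Proof.* The optimality condition is $J_E(x_n-y_{n,i})\in\partial g_i(y_{n,i})$, so Theorem 3.4 applies. If $\bar x$ is the limit, then

$$g_i(y_{n,i})-g_i(\bar x)\le\|y_{n,i}-\bar x\|\,\|x_n-y_{n,i}\|.$$

The first factor is bounded uniformly in $n$ and $i\in I_n$. The result follows from (3.17). □

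### 4.2 Application to variational inequalities

Let $C\subset E$ be non-empty, closed and convex. For $T:C\to E^*$, write $\operatorname{VI}(C,T)$ for the set of $u\in C$ such that $\langle v-u,Tu\rangle\ge0$ for all $v\in C$.

**Theorem 4.2.** *Let $T_i:C\to E^*$, $i\in\mathbb N$, be monotone and hemicontinuous. Suppose that $\bigcap_i\operatorname{VI}(C,T_i)$ meets $x_1+\mathcal A^s$. Run (3.16) with $y_{n,i}\in\operatorname{VI}(C,T_i+J_E(\cdot-x_n))$. Then $(x_n)$ has finite length and converges strongly to a common solution, and*

$$\sum_n\sup_{i\in I_n}\ \sup_{v\in C,\ \|v-y_{n,i}\|\le1}\langle y_{n,i}-v,T_iy_{n,i}\rangle<\infty.$$

*Proof.* By [21], $A_i=T_i+N_C$ is maximal monotone with zero set $\operatorname{VI}(C,T_i)$. The stated condition on $y_{n,i}$ is equivalent to $J_E(x_n-y_{n,i})\in A_iy_{n,i}$. It bounds the inner supremum by $\|x_n-y_{n,i}\|$. Now apply Theorem 3.4. □

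### 4.3 Application to solutions in Sobolev spaces

**Theorem 4.3.** *Let $E=L_2(\mathbb T^D)$ and $t>0$. The following are equivalent.*

1. *$t>D/2$.*
2. *Some sequential method converges strongly to a common zero, with finite length, for every countable family of maximal monotone operators having a common zero in $H^t(\mathbb T^D)$.*

*When $t>D/2$, algorithm (3.16) is such a method, with $x_1=0$, $I_n=\{1,\dots,n\}$, $p=1$, $s=t/D$ and trigonometric subspaces $E_j$.*

*Proof.* Order the real trigonometric orthonormal basis $(e_k)$ by the size of the frequency, and let $E_j$ be spanned by its first $2^j$ elements. The norm of $H^t$ is equivalent to $(\sum_kk^{2t/D}\langle u,e_k\rangle^2)^{1/2}$. Hence $H^t\subset\mathcal A^{t/D}$. For $t>D/2$, Theorem 3.4 applies with $q=2$.

For $t\le D/2$, repeat Step 2 of the proof of Theorem 3.6 with $f_k=\langle\cdot,e_k\rangle$ and $t_k=1/(k\log(k+1))$. Every series $\sum_k\pm t_ke_k$ converges in $H^t$, whereas $\sum_kt_k=\infty$. Thus every method that converges on this class has infinite length for some family in it. □
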